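# When the supply runs out: a structural failure time model for intermittent treatment under hidden Markov confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Patients often delay a refill for health reasons that no database records. The structural failure time model for intermittent treatment excludes this by assuming no unmeasured confounding. We show that this assumption can be traded for one on the disease, because each refill fixes in advance the day on which its supply runs out. Suppose that health follows an unobserved, time-homogeneous Markov process with any state space and a bounded jump rate, and that treatment changes its speed by a constant factor while the supply lasts. Refills may depend on the whole past of this process and are not modeled. We also require a bounded effect, a moment bound, a bound on the frequency of very short gaps, and a positive death rate at the start of gaps. The effect is then identified from refill and death dates alone. With complete follow-up and a known bound on the jump rate, an estimating equation on the square-root time scale gives an asymptotically normal estimator with error of order $n^{-1/2}(\log n)^{1/4}$. This rate is minimax, and the constants in our upper and lower bounds meet as the regularity bounds are relaxed. Under administrative censoring, the minimax rate is $\{\log n/(n\log\log n)\}^{1/2}$.

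## 1 Introduction

Structural failure time models describe how a time-varying treatment stretches or shrinks a lifetime (Robins, 1992). Lok (2017) and Yang et al. (2020) studied them in continuous time. Wang, Liu and Yang (2024) extended the continuous-time structural failure time model (ctSFTM) to intermittent treatment, in which each refill covers a fixed period $w$ and may be followed by a gap. Their estimating equations use the randomness of the refill times. They require that, given the recorded history, the decision to refill be unrelated to prognosis.

This requirement is doubtful for dispensing data, since adherence is associated even with outcomes that the drug should not affect (Dormuth et al., 2009). The usual remedy is an instrument (Robins and Tsiatis, 1991; Bu et al., 2026; Wang, Chan and Gao, 2026), which claims data seldom supply. The timing-of-events approach needs no instrument, but it assumes mixed proportional hazards with time-constant frailties (Abbring and van den Berg, 2003).

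Intermittent treatment has a second kind of switch. Exactly $w$ days after each refill, the supply ends. This switch involves no new decision, so it generates no martingale and no estimating equation in the existing theory. We ask what it reveals about the treatment effect when the refills themselves are confounded.

We answer this question when the confounder is a hidden, time-homogeneous Markov process with bounded jump rate, whose speed the treatment changes by a constant factor. Under regularity conditions stated in Section 2, the end of the supply identifies the effect without covariates, instruments, or a model for refills. With complete follow-up, the minimax error exceeds the parametric order by a factor of only $(\log n)^{1/4}$. The reason is that, on the correct clock, the square root of the remaining lifetime has a sine transform with Gaussian decay, however the patient behaves afterwards.

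The identification step is a regression discontinuity argument (Hahn et al., 2001). Its closest relative is van den Berg et al. (2020), who identify effects on a hazard at the moment of a policy change. Testing a density for a jump goes back at least to McCrary (2008), and Schuessler et al. (2026) study discontinuity designs for survival outcomes with a baseline running variable. Such methods rely on local smoothing and typically lose a power of $n$. Nearly parametric rates are known for estimating analytic densities (Golubev and Levit, 1996) and normal mixtures (Kim, 2014), and Laguerre polynomials have been used in lower bounds for Poisson mixtures (Polyanskiy and Wu, 2021). To our knowledge, the use of the end of supply in a structural failure time model, the estimators below, and the matching lower bounds are new.

## 2 Notation, model, and assumptions

### 2.1 Revisit of the ctSFTM for intermittent treatment

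We observe $n$ independent and identically distributed patients and omit the patient index. Follow-up is complete until Section 4. Let $\tau$ be the time of death, and let $0=V_0<V_1<\dots<V_K<\tau$ be the dispensation times, where $K\ge0$. Put $V_k=\infty$ for $k>K$. As in Wang, Liu and Yang (2024), an early refill is moved to the end of the current supply. The gaps are therefore
$$T_k=V_k-V_{k-1}-w\ge0,$$
with $T_{K+1}=\infty$. Gaps of length zero are allowed. The treatment indicator $A_t$ is one on the intervals $[V_k,V_k+w)$ and zero elsewhere. We use only the data $O=(\tau,V_1,\dots,V_K)$.

The ctSFTM without effect modifiers states that
$$U(\psi^*)=\int_0^\tau\exp(\psi^*A_t)\,dt \tag{1}$$
has the distribution of the untreated lifetime. It is convenient to count time in treated days instead. Define the clock and the mimicking remaining lifetime at the $k$th dispensation by
$$s_\psi(t)=\int_0^t e^{-\psi(1-A_u)}\,du,\qquad R_k(\psi)=s_\psi(\tau)-s_\psi(V_k).$$
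Thus $R_k(\psi)$ is the treated time after $V_k$ plus $e^{-\psi}$ times the untreated time after $V_k$. Write $R_k=R_k(\psi^*)$ and $S_k=s_{\psi^*}(V_k)$. On this clock, the $k$th supply ends at $S_k+w$.

### 2.2 The proposed model

We replace no unmeasured confounding by the following assumption.

**Assumption 1 (Hidden Markov Health).** On the clock $s_{\psi^*}$, there are a right-continuous filtration $(\mathscr F_s)$ and a process $X(s)$ with these properties.

(i) $X$ is a time-homogeneous Markov jump process with respect to $(\mathscr F_s)$, and its total jump rate is at most $\Lambda$ in every state.

(ii) Death occurs when $X$ enters a designated absorbing state.

(iii) Each $S_k$ is a stopping time of $(\mathscr F_s)$.

The state space, initial distribution and generator $Q$ of $X$ are unknown, and $X$ is unobserved before death. In calendar time, health evolves with generator $Q$ on treatment and $e^{-\psi^*}Q$ off treatment. An untreated patient therefore lives $e^{\psi^*}$ times the absorption time of $X$, and model (1) holds. The assumption covers all time-homogeneous multistate models with finitely many states (Aalen, 1995), as well as mixtures of them with a common rate bound.

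Part (iii) says only that patients cannot foresee the future of $X$. A refill may depend on the entire health history, and may even be triggered by a change of state. The filtration can also carry covariates and other influences on adherence, which need not be Markov.

To see why the effect can still be recovered, suppose that a prescription lasts 30 days. An unrecorded deterioration on day 20 can make a patient both skip the next refill and die sooner. However, it raises the risk on day 29 about as much as the risk on day 31. Only the treatment separates those two days. Accordingly, define
$$\begin{aligned}
d_-&=\lim_{\epsilon\downarrow0}\epsilon^{-1}P(\text{death in the last $\epsilon$ days of a supply}),\\
d_{\rm on}&=\lim_{\epsilon\downarrow0}\epsilon^{-1}P(\text{death in the first $\epsilon$ days of a supply that follows a zero gap}),\\
d_{\rm off}&=\lim_{\epsilon\downarrow0}\epsilon^{-1}P(\text{death in the first $\epsilon$ days of a gap}).
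\end{aligned}$$

**Theorem 1.** *Under Assumption 1 and $E\tau<\infty$, these limits exist and*
$$d_-=d_{\rm on}+e^{\psi^*}d_{\rm off}. \tag{2}$$
*In particular, $\psi^*$ is identified whenever $d_{\rm off}>0$.*

The proof is in Supplementary material A.

**Remark 1 (Role of the Fixed Supply).** Identification fails if treatment can stop at an arbitrary stopping time, as with permanent discontinuation. Take a small $\mu>0$. Let a patient in state 1 die at rate $\mu$ and move to state 2 at rate $\mu$. Let the death rate in state 2 be $\mu e^{\psi^*}$ on the treated clock, and let treatment stop on entry to that state. The observed law is then the same for every $\psi^*$.

For uniform results, we fix positive constants $\bar\psi$ and $B$.

**Assumption 2 (Regularity).** We have $|\psi^*|\le\bar\psi$, $E\tau^2\le B$ and $d_{\rm off}\ge1/B$. Moreover, $E\,\#\{k:0<T_k\le t\}\le Bt$ for all $t>0$.

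The last condition limits positive gaps that are too short to be told apart from refills made on time. Let $\mathcal P$ be the class of laws that satisfy Assumptions 1 and 2.

## 3 Estimation

One could estimate the three limits in (2) by local smoothing. The density of deaths after a supply ends, however, depends on refill behavior, which may be rough. We instead choose $\psi$ so that the density of $R_k(\psi)$ is smooth across $w$. The next theorem shows how smooth it is at the true value.

**Theorem 2.** *Under Assumption 1 and $E\tau<\infty$, for every $\omega>0$ and on the event $V_k<\tau$,*
$$\Big|E\big\{\sin(\omega\sqrt{R_k})\mid\mathscr F_{S_k}\big\}\Big|\le\frac{\sqrt{\pi\Lambda}}2\,\omega\,e^{-\omega^2/(8\Lambda)}\,E(R_k\mid\mathscr F_{S_k}).$$

The proof is in Supplementary material B. Any frequency slightly above $2\sqrt{\Lambda\log n}$ thus gives an estimating function whose bias is $o(n^{-1/2})$. We combine such frequencies into a function that detects a jump at $w$.

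Fix a smooth, nonnegative, nonzero function $a$ with compact support in $(1,\infty)$, and put
$$\kappa(x)=\int a(\xi)\sin(\xi x)\,d\xi,\qquad c_a=\frac{\int a(\xi)^2\,d\xi}{\{\int a(\xi)\xi^{-1}d\xi\}^2}.$$
By the Cauchy–Schwarz inequality $c_a\ge1$, and $c_a\to1$ as $a$ approaches $1/\xi$ in $L^2(1,\infty)$. Let $\mathbb P_n$ denote the sample average, and let $\Theta=[-\bar\psi-1,\bar\psi+1]$.

**Step 1.** Set $\Omega=2\{\Lambda(\log n+2\log\log n)\}^{1/2}$ and
$$g_n(r)=\kappa\{\Omega(\sqrt r-\sqrt w)\}+\kappa\{\Omega(\sqrt r+\sqrt w)\}. \tag{3}$$

**Step 2.** With $I_k=1(V_k<\tau)$, form
$$G_n(\psi)=\sum_{k\ge0}I_k\,g_n\{R_k(\psi)\}. \tag{4}$$
Let $\hat\psi$ minimize $|\mathbb P_nG_n(\psi)|$ over $\Theta$.

**Step 3.** Estimate its variance by $\hat v=\mathbb P_n\{G_n(\hat\psi)^2\}/[n\{\mathbb P_nG_n'(\hat\psi)\}^2]$.

No nuisance model is fitted. Define
$$\sigma^2(P)=\pi\sqrt{\frac\Lambda w}\;\frac{d_-}{(d_--d_{\rm on})^2},$$
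which is bounded away from zero and infinity on $\mathcal P$.

**Theorem 3.** *Suppose that follow-up is complete, and let $v_n=c_a\sigma^2(P)\sqrt{\log n}/n$. Uniformly over $\mathcal P$, the equation $\mathbb P_nG_n(\psi)=0$ has exactly one root in $\Theta$ with probability tending to one, and*
$$\frac{\hat\psi-\psi^*}{\sqrt{v_n}}\rightsquigarrow N(0,1),\qquad\frac{E(\hat\psi-\psi^*)^2}{v_n}\to1,\qquad\frac{\hat v}{v_n}\xrightarrow{P}1. \tag{5}$$

The proof is in Supplementary materials C and D. Wald intervals are therefore uniformly valid without a bias correction. To show that the logarithmic factor cannot be removed, consider the normalized minimax risk over all estimators,
$$\mathcal R_n=\inf_{\tilde\psi}\sup_{P\in\mathcal P}\frac{n\,E_P(\tilde\psi-\psi^*)^2}{\sigma^2(P)\sqrt{\log n}}.$$

**Theorem 4.** *Suppose that follow-up is complete. For every $\mu\in(0,\Lambda)$ and all sufficiently large $B$,*
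$$e^{-\mu w}\sqrt{1-\mu/\Lambda}\;\le\;\liminf_{n\to\infty}\mathcal R_n\;\le\;\limsup_{n\to\infty}\mathcal R_n\;\le\;1.$$
*Hence the minimax mean squared error has order $\sqrt{\log n}/n$, and both limits tend to one as $B\to\infty$.*

The proof is in Supplementary material E. Its least favorable laws converge to a law with exponential lifetimes of rate $\mu$ and refills that ignore health. The logarithm is thus the price of being unable to rule out confounding, even near a law where there is none.

## 4 Censoring

The function (3) has unbounded support, so it needs complete follow-up. We now let follow-up end at a time $C$. Put $\ell=2we^{\bar\psi+1}$.

**Assumption 3 (Administrative Censoring).** The time $C$ is $\mathscr F_0$-measurable and is recorded for every patient. Refills and death are observed up to $C$.

The time $C$ may depend on the hidden initial state. We keep only dispensations that leave at least $\ell$ days of follow-up, by setting
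$$I_k=1(V_k<\tau,\ V_k\le C-\ell).$$
In this section, $d_-$, $d_{\rm on}$ and $d_{\rm off}$ count only deaths near the end of a supply with $I_k=1$. Let $\mathcal P^c$ be the class of laws that satisfy Assumptions 1–3 with this convention.

Take $m=\lceil\log n/\log\log n\rceil$. Replace (3) by the function that vanishes for $r>2w$ and satisfies
$$g_n\{w(1+\sin\varphi)\}=\cos^4\varphi\sum_{l\in\mathbb Z}\kappa\{m(\varphi+l\pi)\},\qquad|\varphi|\le\pi/2. \tag{6}$$
If $I_k=1$ and $\tau>C$, then $R_k(\psi)\ge2w$ for all $\psi\in\Theta$, and the $k$th term of (4) is zero. Steps 2 and 3 can therefore be computed from the censored data. They need neither censoring weights nor the value of $\Lambda$.

**Theorem 5.** *(i) For the estimator based on (6), the conclusions of Theorem 3 hold uniformly over $\mathcal P^c$ with*
$$v_n=\frac{\pi c_a\,d_-}{w(d_--d_{\rm on})^2}\,\frac{\log n}{n\log\log n}.$$

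*(ii) For all sufficiently large $B$, the minimax mean squared error over $\mathcal P^c$ has order $\log n/(n\log\log n)$. The lower bound holds even if $C$ is any fixed constant with $C\ge\ell$.*

The proof is in Supplementary material F.

## 5 Discussion

In the ctSFTM for intermittent treatment, a fixed supply length can take the place of no unmeasured confounding. Under hidden Markov health, the cost in precision is a small power of $\log n$, and that cost is unavoidable.

The assumptions that remain are substantive. The method relies heavily on the effect ending when the recorded supply ends. A legacy effect, or pills saved for later, would blur the discontinuity and violate Assumption 1. The rates also use time homogeneity and the bound on the jump rate. Finally, the limits involve $\log n$ and may be approached slowly. We have not studied finite samples, and we suggest using $\hat v$ in place of the limiting variance formula.

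Time-varying effect modifiers, dropout that depends on the hidden state, and health processes with unbounded rates are not covered by our results.

---

# Supplementary material

Throughout, $I_k$ is either of the two indicators defined above. In both cases it is $\mathscr F_{S_k}$-measurable. In the upper bounds, $\lesssim$, $O(\cdot)$ and $o(\cdot)$ are uniform over the class of laws and over $\psi\in\Theta$.

## A Proof of Theorem 1

By uniformization, $X$ has the law of a discrete-time Markov chain that takes its steps at the points of an independent Poisson process of rate $\Lambda$. Let $p_j(x)$ be the probability that this chain, started at $x$, is absorbed at step $j+1$. The absorption time from $x$ has density
$$f_x(r)=\Lambda\sum_{j\ge0}p_j(x)\,e^{-\Lambda r}\frac{(\Lambda r)^j}{j!}. \tag{A.1}$$
Differentiation replaces $p_j$ by $\Lambda(p_{j+1}-p_j)$. Therefore
$$|f_x^{(i)}(r)|\le\Lambda(2\Lambda)^i,\qquad i\ge0. \tag{A.2}$$
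By the strong Markov property, a patient who is alive at a stopping time $S$ has remaining clock time with density $f_{X(S)}$ given $\mathscr F_S$. Define
$$\begin{aligned}
f(r)&=\sum_kE\{I_kf_{X(S_k)}(r)\},\\
f_{\rm on}(r)&=\sum_kE\{I_k1(R_k>w,\ T_{k+1}=0)f_{X(S_k+w)}(r)\},\\
f_{\rm off}(r)&=\sum_kE\{I_k1(R_k>w,\ T_{k+1}>0)f_{X(S_k+w)}(r)\}.
\end{aligned}$$
These functions satisfy (A.2) with the extra factor $E(K+1)\le1+E\tau/w$. The indicators in the last two lines are $\mathscr F_{S_k+w}$-measurable. Conditioning at $S_k$ and at $S_k+w$ therefore gives two continuous expressions for one density:
$$f(w+r)=f_{\rm on}(r)+f_{\rm off}(r),\qquad r\ge0. \tag{A.3}$$

The clock agrees with calendar time during a supply, so $d_-=f(w)$ and $d_{\rm on}=f_{\rm on}(0)$. For $\epsilon<w$, the integral $\int_0^\epsilon f_{\rm off}$ counts two kinds of deaths. The first kind occurs in the first $e^{\psi^*}\epsilon$ days of a gap. The second follows a refill that ended a positive gap of at most that length. Conditioning at this refill bounds the probability of the second kind by
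$$\Lambda\epsilon\,E\,\#\{k:0<T_k\le e^{\psi^*}\epsilon\},$$
which is $o(\epsilon)$ by dominated convergence. Hence $f_{\rm off}(0)=e^{\psi^*}d_{\rm off}$, and (A.3) at $r=0$ gives (2). ∎

## B Proof of Theorem 2

We use two classical facts about Laguerre polynomials. For $\alpha\ge0$ and $y\ge0$,
$$e^{-y}y^{\alpha/2}L_j^{(\alpha)}(y)=\frac1{j!}\int_0^\infty e^{-t}t^{j+\alpha/2}J_\alpha(2\sqrt{ty})\,dt,\qquad|L_j^{(\alpha)}(y)|\le\binom{j+\alpha}{j}e^{y/2}, \tag{B.1}$$
where $J_\alpha$ is the Bessel function (Szegő, 1975, (5.4.1); Olver et al., 2010, (18.14.8)).

Take $\alpha=1/2$ and $y=\omega^2/(4\Lambda)$, and recall that $J_{1/2}(z)=\{2/(\pi z)\}^{1/2}\sin z$. If $R$ has the gamma law with shape $j+1$ and rate $\Lambda$, then
$$E\sin(\omega\sqrt R)=\sqrt{\pi y}\,e^{-y}L_j^{(1/2)}(y).$$
Since $\binom{j+1/2}{j}\le j+1=\Lambda\,ER$, this is at most $\sqrt{\pi y}\,e^{-y/2}\Lambda\,ER$ in absolute value. By (A.1), the conditional law of $R_k$ is a mixture of such gamma laws. Averaging over the mixture proves the theorem. ∎

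## C A Lemma

The function $\kappa$ is odd, it decays faster than any power together with its derivatives, and
$$\kappa_+:=\int_0^\infty\kappa=\int\frac{a(\xi)}\xi\,d\xi>0,\qquad\int_{-\infty}^\infty\kappa^2=\pi\int a^2=\pi c_a\kappa_+^2.$$
Write $\Delta=d_--d_{\rm on}=f_{\rm off}(0)$. By (2) and Assumption 2, $\Delta$ is bounded away from zero.

**Lemma C.1.** *Let $h\to0$ with $1/h\lesssim\log n$, and put $\kappa_n(x)=g_n(w+hx)$. Suppose that*

*(a) $\kappa_n\to\kappa$ pointwise and $|\kappa_n(x)|\lesssim(1+|x|)^{-5}$;*

*(b) on $[0,\infty)$, $\kappa_n$ is twice continuously differentiable and $|\kappa_n'(x)|+|\kappa_n''(x)|\lesssim(1+x)^{-5}$;*

*(c) $EG_n(\psi^*)=o\{(h/n)^{1/2}\}$.*

*Then the conclusions of Theorem 3 hold with $v_n=\pi c_ad_-/(nh\Delta^2)$.*

*Proof.* **Boundedness.** Put $x_k(\psi)=\{R_k(\psi)-w\}/h$, $x_k=x_k(\psi^*)$ and $\rho=e^{\psi^*-\psi}$. If $x_k\le0$, the patient dies during the $k$th supply, and $x_k(\psi)$ does not depend on $\psi$. Otherwise $x_k(\psi)=\alpha_k+\rho\beta_k$, where $h\alpha_k\ge0$ and $h\beta_k\ge0$ are the treated and untreated clock times after that supply ends. In this case $x_k(\psi)$ is comparable to $x_k$.

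By (a) and (b), $\kappa_n\{x_k(\psi)\}$ and its first two derivatives in $\psi$ are $O\{(1+|x_k|)^{-3}\}$. The points $x_k$ are at least $w/h$ apart. Hence $G_n$, $G_n'$ and $G_n''$ are bounded by a constant.

**Slope.** We compare $G_n'(\psi)$ with
$$-\sum_kI_k1(x_k>0,\ T_{k+1}>0)\,\rho x_k\,\kappa_n'(\rho x_k). \tag{C.1}$$
Once $\sqrt h<w$, their $k$th terms can differ in only two cases.

In the first case, $x_k>h^{-1/2}$. Since $f$ is bounded, the expected contribution is $O(h\int_{h^{-1/2}}^\infty x^{-3}dx)=O(h^2)$.

In the second case, a refill ends a gap whose clock length lies in $(0,\sqrt h]$. Then $x_k\ge R_{k+1}/h$, and (A.2) gives $E\{(1+x_k)^{-3}\mid\mathscr F_{S_{k+1}}\}\le\Lambda h$. By Assumption 2, the expected contribution is $O(h^{3/2})$.

The expectation of (C.1) is $-h\int_0^\infty\rho x\,\kappa_n'(\rho x)f_{\rm off}(hx)\,dx$. The function $f_{\rm off}$ is Lipschitz, so replacing $f_{\rm off}(hx)$ by $\Delta$ costs $O(h^2)$. Integration by parts and dominated convergence now give
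$$EG_n'(\psi)=h\{\Delta\kappa_+e^{\psi-\psi^*}+o(1)\}. \tag{C.2}$$

**Variance.** Of any two distinct $x_k$, one has absolute value at least $w/(2h)$. The cross terms in $G_n(\psi^*)^2$ therefore sum to $O(h^3)$, and
$$E\{G_n(\psi^*)^2\}=h\int\kappa_n(x)^2f(w+hx)\,dx+O(h^3)=h\{\pi c_a\kappa_+^2d_-+o(1)\}. \tag{C.3}$$

**Expansion.** Consider the event on which the sample averages of $G_n(\psi^*)$, of $G_n(\psi^*)^2$, and of $G_n'(\psi)$ for all $\psi\in\Theta$ are within $n^{-1/4}$ of their expectations. Apply Hoeffding's inequality on a grid of mesh $1/n$ and use the bound on $G_n''$. The complement of this event has probability $O(ne^{-c\sqrt n})$ for some $c>0$.

On the event, (C.2) shows that $\mathbb P_nG_n$ increases with slope of order $h$, while $\mathbb P_nG_n(\psi^*)=O(n^{-1/4})$. It thus has a unique root, at distance $O(n^{-1/4}/h)=o(h)$ from $\psi^*$. By the mean value theorem,
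$$\hat\psi-\psi^*=-\{1+o(1)\}\frac{\mathbb P_nG_n(\psi^*)}{h\Delta\kappa_+},$$
where the $o(1)$ term has a deterministic bound.

The summands are bounded and $nh\to\infty$. Asymptotic normality follows from (c), (C.3) and the Berry–Esseen inequality. The same expansion gives the mean squared error, because $\Theta$ is bounded and the exceptional event is negligible. Finally, replacing $\psi^*$ by $\hat\psi$ changes $\mathbb P_n(G_n^2)$ and $\mathbb P_nG_n'$ by $o(h)$. Together with (C.2) and (C.3), this gives $\hat v/v_n\to1$. ∎

## D Proof of Theorem 3

We apply Lemma C.1 with $h=2\sqrt w/\Omega\sim\{w/(\Lambda\log n)\}^{1/2}$. At $r=w+hx$, the first argument of $\kappa$ in (3) is
$$\phi(x)=\frac{2x}{1+\sqrt{1+hx/w}},$$
which converges to $x$. For $x\le0$, we have $|\phi(x)|\ge|x|$. For $x\ge0$ and $h\le w$, we have $\phi(x)\ge2(\sqrt{1+x}-1)$, $|\phi'|\le1$ and $|\phi''|\le1$. The second argument is $\phi(x)+2\Omega\sqrt w$, which is at least $|\phi(x)|$ and tends to infinity. The rapid decay of $\kappa$ and its derivatives gives (a) and (b).

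For (c), write
$$g_n(r)=2\int a(\xi)\cos(\xi\Omega\sqrt w)\sin(\xi\Omega\sqrt r)\,d\xi.$$
We have $E\sum_kI_kR_k\le E\{(K+1)R_0\}=O(1)$. Theorem 2 therefore yields
$$|EG_n(\psi^*)|\lesssim\Omega\,e^{-\Omega^2/(8\Lambda)}\lesssim(n\log n)^{-1/2}=o\{(h/n)^{1/2}\}.\qquad∎$$

## E Proof of Theorem 4

The upper bound follows from Theorem 3, because $c_a$ can be arbitrarily close to one. For the lower bound, we offset a change in $\psi^*$ by letting refills depend slightly on hidden health.

### E.1 A reference law

Fix $\lambda>0$ and put $\gamma=\Lambda-\mu$. On the clock scale, take three independent Poisson processes with rates $\mu$, $\lambda$ and $\gamma$. The first point of the first process is the death time $R_0$. Each gap ends at the next point of the second process, unless death comes first. For $s<R_0$, let $X(s)$ be the number of points of the third process in $(s,R_0)$.

The first and third processes together form a Poisson process of rate $\Lambda$ with independent marks. Hence $X(0)$ is geometric, and $X$ is a Markov process that steps down at rate $\Lambda$, with death as the step from state 0. Assumption 1 holds for the filtration generated by $X$ and the refills. Since $R_0$ is memoryless,
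$$d_{\rm on}=0,\qquad d_-=(1+EK)\,\mu e^{-\mu w}. \tag{E.1}$$
With $\psi^*=0$, Assumption 2 holds with $B/2$ in place of $B$ once $B$ is large. Below, $E$ and $\|\cdot\|$ denote expectation and the $L^2$ norm under this law on the clock scale. We also write $\|F\|_\mu^2=\int_0^\infty F(v)^2\mu e^{-\mu v}dv$.

Let $D$ indicate death in a gap, and let $\Gamma$ be the total clock time spent in gaps. Let $M_s$ be the number of refills in $(0,s]$ minus $\lambda$ times the gap time up to $s$, both stopped at death. The process $M$ is a martingale even given the whole path of $X$, and also given $R_0$.

If $\psi^*=t$, calendar gaps are $e^t$ times clock gaps. The record $O$ then has density
$$p_t(O)=(\lambda e^{-t})^K\mu e^{-tD}\exp\{-\mu\tau_{\rm on}-(\lambda+\mu)e^{-t}\tau_{\rm off}\},$$
where $\tau_{\rm on}$ and $\tau_{\rm off}$ are the treated and untreated calendar times. Its score is $-Z$, where
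$$Z=K+D-(\lambda+\mu)\Gamma,\qquad EZ=0.$$

### E.2 A representation of the score

Consider a patient with remaining clock time $v$. Let $H_1(v)$ be the conditional mean of $D-\mu\Gamma$ when the patient starts with a fresh supply, and $H_0(v)$ the same mean when the patient starts in a gap. Then $|H_i(v)|\le1+\mu v$. Conditioning on the next switch gives
$$H_1(v)=1(v>w)H_0(v-w),\qquad H_0(0)=1,\qquad H_0'=\lambda(H_1-H_0)-\mu\quad\text{a.e.}$$

Follow the process that equals $H_1(R_k)$ during the $k$th supply and $H_0(R_0-s)$ during gaps. It starts at $H_1(R_0)$, ends at $D$, and is continuous when a supply ends. In a gap, its increments are $(H_1-H_0)(R_0-s)\,dM_s+\mu\,ds$. Summing these increments and adding $M_\infty=K-\lambda\Gamma$, we obtain
$$Z=F_0(R_0)+\int F_1(R_0-s)\,dM_s,\qquad F_0=H_1,\quad F_1=1+H_1-H_0. \tag{E.2}$$
In particular, $EF_0(R_0)=0$. For $i=0,1$, the function $F_i+1_{[0,w]}$ is locally Lipschitz, and both it and its derivative are $O(1+v)$.

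### E.3 A confounded submodel

For a function $b$ on the nonnegative integers, let $\Pi b(v)$ be the mean of $b$ under the Poisson law with mean $\gamma v$. Fix a small $\epsilon>0$ and functions $b_0,b_1$ with
$$\|b_i\|_\infty\le n^{1/2-\epsilon}. \tag{E.3}$$
Define
$$W_s=b_0\{X(0)\}-Eb_0\{X(0)\}+\int_0^se^{-u/\log n}\,b_1\{X(u-)\}\,dM_u,\qquad W=W_\infty.$$
Refills are at least $w$ apart, so $|W|\lesssim n^{1/2-\epsilon}\log n$. For $|t|\le\delta_n=n^{-1/2}\log n$, let $P_t$ have density $1+tW$ with respect to the reference law on the clock scale, and give it the effect $\psi^*=t$.

We check that $P_t\in\mathcal P$ for large $n$. The variable $W-W_s$ has mean zero given $\mathscr F_s$ and the whole path of $X$. For any bounded function $Y$ of that path, Bayes' formula gives
$$E_{P_t}(Y\mid\mathscr F_s)=\frac{E\{Y(1+tW)\mid\mathscr F_s\}}{1+tW_s}=E(Y\mid\mathscr F_s).$$
Thus $X$ remains Markov with the same generator, and Assumption 1 holds. Moreover, $1+tW\to1$ uniformly. Assumption 2 therefore holds, and $\sigma^2(P_t)\to\sigma^2(P_0)$ uniformly in $t$.

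Under the reference law, $X(s)$ is Poisson with mean $\gamma(R_0-s)$ given $R_0$ and the refills. The density of $O$ under $P_t$ is consequently $p_t(1+t\overline W)$, where
$$\overline W=\Pi b_0(R_0)-E\,\Pi b_0(R_0)+\int e^{-s/\log n}\,\Pi b_1(R_0-s)\,dM_s$$
is computed from $O$ with the clock $s_t$. For fixed $O$, this expression is smooth in $t$. We have $|(\Pi b_i)'|\le2\gamma\|b_i\|_\infty$, $K\le R_0/w$, and $|\partial_ts_t(u)|\le R_0$ for $u\le\tau$. Hence
$$|\partial_t\overline W|\lesssim n^{1/2-\epsilon}(1+R_0)^2.$$

The derivative of the density in $t$ is
$$p_t\,\{\overline W-Z+t(\partial_t\overline W-Z\overline W)\},$$
and the term $t(\partial_t\overline W-Z\overline W)$ has norm $O(n^{-\epsilon/2})$. Put $e_i=F_i-\Pi b_i$ and
$$\Xi=e_0(R_0)-Ee_0(R_0)+\int e^{-s/\log n}\,e_1(R_0-s)\,dM_s.$$
By (E.2),
$$Z-\overline W-\Xi=\int(1-e^{-s/\log n})F_1(R_0-s)\,dM_s,$$
which has norm $O(1/\log n)$. The Fisher information $\mathcal I(t)$ in the record, whether complete or censored, thus satisfies
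$$\mathcal I(t)^{1/2}\le\{1+o(1)\}\,\|E(\Xi\mid\text{record})\|+O(1/\log n), \tag{E.4}$$
uniformly in $|t|\le\delta_n$. The martingale isometry and the memorylessness of $R_0$ give
$$\|\Xi\|^2\le\|e_0\|_\mu^2+EK\,\|e_1\|_\mu^2. \tag{E.5}$$

We apply the van Trees inequality (Gill and Levit, 1995) with the prior density $\delta_n^{-1}\cos^2\{\pi t/(2\delta_n)\}$ on $[-\delta_n,\delta_n]$. For every estimator, it gives
$$\sup_{|t|\le\delta_n}E_{P_t}(\tilde\psi-t)^2\ge\Big\{n\sup_{|t|\le\delta_n}\mathcal I(t)+\frac{\pi^2n}{(\log n)^2}\Big\}^{-1}. \tag{E.6}$$
It remains to make $e_0$ and $e_1$ small subject to (E.3).

### E.4 The choice of $b_0$ and $b_1$

We use the Hankel transform $\mathcal HF(y)=\int_0^\infty F(v)J_0(2\sqrt{yv})\,dv$. By Plancherel's theorem for radial functions in the plane, $\mathcal H$ is a unitary involution of $L^2(0,\infty)$. For compactly supported Lipschitz $\phi$, the same theorem gives
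$$\int y\,(\mathcal H\phi)^2\,dy=\int v\,(\phi')^2\,dv. \tag{E.7}$$
We also use the generating function $e^{-z}\sum_jL_j^{(0)}(y)z^j/j!=J_0(2\sqrt{yz})$ (Szegő, 1975, (5.1.16)).

Let $F$ be $F_0$ or $F_1$. Put $y_n=(1-4\epsilon)\gamma\log n$ and $u_n=(\log y_n)^2$. Let $F^\circ$ be $F$ multiplied by a cutoff that equals one on $[0,u_n]$ and falls linearly to zero at $u_n+1$. Then $\|F-F^\circ\|_\mu^2=o(y_n^{-1/2})$. Choose
$$b(j)=\int_0^{y_n}\mathcal HF^\circ(y)\,L_j^{(0)}(y/\gamma)\,dy.$$
By (B.1), $\|b\|_\infty\le y_n^{1/2}\|F^\circ\|_2\,e^{y_n/(2\gamma)}$, so (E.3) holds for large $n$. The generating function shows that $\Pi b=\mathcal H(1_{[0,y_n]}\mathcal HF^\circ)$. Therefore
$$\|F^\circ-\Pi b\|_\mu^2\le\mu\int_{y_n}^\infty(\mathcal HF^\circ)^2\,dy.$$

Write $F^\circ=\phi-1_{[0,w]}$, where $\phi$ is Lipschitz with compact support. By (E.7),
$$\int_{y_n}^\infty(\mathcal H\phi)^2\,dy\lesssim u_n^4/y_n=o(y_n^{-1/2}).$$
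For the step function, $\mathcal H1_{[0,w]}(y)=\sqrt{w/y}\,J_1(2\sqrt{wy})$. The expansion $J_1(z)=\{2/(\pi z)\}^{1/2}\cos(z-3\pi/4)+O(z^{-3/2})$ then gives
$$\int_{y_n}^\infty(\mathcal H1_{[0,w]})^2\,dy\sim\frac1\pi\sqrt{\frac w{y_n}}.$$
Thus $\|e_i\|_\mu^2\le\{1+o(1)\}\,\mu\pi^{-1}\sqrt{w/y_n}$ for $i=0,1$. Combining (E.1), (E.4) and (E.5),
$$\sup_t\mathcal I(t)\le\{1+o(1)\}\,\frac{e^{\mu w}d_-\sqrt w}{\pi\sqrt{(1-4\epsilon)(\Lambda-\mu)\log n}}.$$
Insert this in (E.6), divide by $\sigma^2(P_0)\sqrt{\log n}/n$, and let $\epsilon\downarrow0$. ∎

## F Proof of Theorem 5

### F.1 The upper bound

We apply Lemma C.1 with $h=w/m$. Let $q(\varphi)$ be the sum in (6). It is odd and $\pi$-periodic, so $q(\pi/2)=0$. Since $d/dr=(w\cos\varphi)^{-1}d/d\varphi$,
$$\begin{aligned}
w\,g_n'&=q'\cos^3\varphi-4q\cos^2\varphi\sin\varphi,\\
w^2g_n''&=q''\cos^2\varphi-7q'\cos\varphi\sin\varphi+q\,(8\sin^2\varphi-4\cos^2\varphi).
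\end{aligned}$$
Hence $g_n$ is twice continuously differentiable across $r=2w$. Here $x=m\sin\varphi$ and $|m\varphi|\ge|x|$. The rapid decay of $\kappa$ gives $|q^{(i)}(\varphi)|\lesssim m^i(1+|x|)^{-5}$ for $i\le2$, and $q(\varphi)\to\kappa(x)$ for fixed $x$. Conditions (a) and (b) follow.

For (c), consider the moments
$$\int_0^{2w}g_n(r)(r/w-1)^j\,dr=w\int_{-\pi/2}^{\pi/2}q(\varphi)\cos^5\varphi\,\sin^j\varphi\,d\varphi.$$
For even $j$, the integrand is odd and the moment is zero. For odd $j$, the factor $\cos^5\varphi\sin^j\varphi$ is a $\pi$-periodic trigonometric polynomial of degree $j+5$. The moment then equals
$$w\int_{-\infty}^\infty\kappa(m\varphi)\cos^5\varphi\,\sin^j\varphi\,d\varphi.$$
This is zero when $j+5\le m$, because the Fourier transform of $\kappa$ vanishes on $[-1,1]$. Expanding $f$ about $w$ and using (A.2), we conclude that
$$|EG_n(\psi^*)|=\Big|\int g_nf\Big|\lesssim\frac{(2\Lambda w)^{m-4}}{(m-4)!}=n^{-1+o(1)}.$$
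This proves (c), and with it part (i).

### F.2 The lower bound

Let $C\ge\ell$ be constant, and use the submodel of Section E.3. It lies in $\mathcal P^c$ for large $B$, because the first supply alone contributes $\mu e^{-\mu w}+o(1)$ to $d_{\rm off}$. For large $n$, the censored record is determined by the refills and the vital status up to clock time $r_0=2C$.

Condition $\Xi$ on this larger set of data. The part of the stochastic integral beyond $r_0$ drops out. On the event $R_0>r_0$, each remaining term $e_i(R_0-s)$ is replaced by
$$\mu e^{\mu(r_0-s)}\int_{r_0-s}^\infty e_i(v)e^{-\mu v}\,dv.$$
The martingale isometry therefore gives
$$\|E(\Xi\mid\text{record})\|\lesssim|e_0|_*+|e_1|_*,\qquad|F|_*=\|F\|_{L^2[0,r_0]}+\Big|\int_{r_0}^\infty F(v)e^{-\mu v}dv\Big|. \tag{F.1}$$
Note that $|F|_*\lesssim\|F\|_\mu$.

Let $F$ be $F_0$ or $F_1$, and put $N=\lfloor\log n/(5\log\log n)\rfloor$. Define $\bar F(v)=\int_v^\infty F(u)e^{-\mu(u-v)}du$, so that $F=\mu\bar F-\bar F'$. The function $\bar F'$ has bounded variation on $[0,r_0]$, so its $j$th Chebyshev coefficient is $O(1/j)$. Its Chebyshev partial sum $p$ of degree $N-1$ thus satisfies $\|\bar F'-p\|_{L^2[0,r_0]}\lesssim N^{-1/2}$. Set
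$$\bar p(v)=\bar F(r_0)-\int_v^{r_0}p,\qquad\tilde F=\mu\bar p-\bar p'.$$
Then $\int_{r_0}^\infty(F-\tilde F)e^{-\mu v}dv=0$ and $|F-\tilde F|_*\lesssim N^{-1/2}$. Moreover, $\tilde F(v)=\sum_{i\le N}\theta_iv^i$ with $|\theta_i|\le c^N$ for a constant $c$.

By the formula for Poisson factorial moments, $\tilde F=\Pi\tilde b$, where
$$\tilde b(j)=\sum_{i\le N}\theta_i\gamma^{-i}j(j-1)\cdots(j-i+1),\qquad|\tilde b(j)|\le\{c'(1+j)\}^N.$$
Take $b(j)=\tilde b(j)\,1\{j\le(\log n)^2\}$. Then $\|b\|_\infty\le n^{2/5+o(1)}$, so (E.3) holds with $\epsilon=1/20$. By Jensen's inequality and the geometric tail of $X(0)$,
$$\|\Pi\tilde b-\Pi b\|_\mu^2\le E\big[\tilde b\{X(0)\}^2\,1\{X(0)>(\log n)^2\}\big]=o(1/n).$$
It follows that $|e_i|_*\lesssim N^{-1/2}$. By (E.4) and (F.1), $\sup_t\mathcal I(t)\lesssim1/N$. Inequality (E.6) now bounds the minimax risk below by a positive constant times $N/n$. Together with part (i), this proves part (ii). ∎

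## References

Aalen, O. O. (1995). Phase type distributions in survival analysis. *Scandinavian Journal of Statistics*, 22:447–463.

Abbring, J. H. and van den Berg, G. J. (2003). The nonparametric identification of treatment effects in duration models. *Econometrica*, 71:1491–1517.

Bu, Q., Su, W., Zhang, X., Zhao, X., and Liu, Z. (2026). Identification and inference for structural accelerated failure time models via instrument interactions. arXiv:2605.28341.

Dormuth, C. R. et al. (2009). Statin adherence and risk of accidents: a cautionary tale. *Circulation*, 119:2051–2057.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1:59–79.

Golubev, G. K. and Levit, B. Y. (1996). Asymptotically efficient estimation for analytic distributions. *Mathematical Methods of Statistics*, 5:357–368.

Hahn, J., Todd, P., and van der Klaauw, W. (2001). Identification and estimation of treatment effects with a regression-discontinuity design. *Econometrica*, 69:201–209.

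Kim, A. K. H. (2014). Minimax bounds for estimation of normal mixtures. *Bernoulli*, 20:1802–1818.

Lok, J. J. (2017). Mimicking counterfactual outcomes to estimate causal effects. *Annals of Statistics*, 45:461–499.

McCrary, J. (2008). Manipulation of the running variable in the regression discontinuity design: a density test. *Journal of Econometrics*, 142:698–714.

Olver, F. W. J., Lozier, D. W., Boisvert, R. F., and Clark, C. W., editors (2010). *NIST Handbook of Mathematical Functions*. Cambridge University Press.

Polyanskiy, Y. and Wu, Y. (2021). Sharp regret bounds for empirical Bayes and compound decision problems. arXiv:2109.03943.

Robins, J. M. (1992). Estimation of the time-dependent accelerated failure time model in the presence of confounding factors. *Biometrika*, 79:321–334.

Robins, J. M. and Tsiatis, A. A. (1991). Correcting for non-compliance in randomized trials using rank preserving structural failure time models. *Communications in Statistics – Theory and Methods*, 20:2609–2631.

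Schuessler, M., Sverdrup, E., Tibshirani, R., and Wager, S. (2026). Nonparametric regression discontinuity designs with survival outcomes. arXiv:2604.03502.

Szegő, G. (1975). *Orthogonal Polynomials*, 4th edition. American Mathematical Society.

van den Berg, G. J., Bozio, A., and Costa Dias, M. (2020). Policy discontinuity and duration outcomes. *Quantitative Economics*, 11:871–916.

Wang, G., Liu, S., and Yang, S. (2024). Continuous-time structural failure time model for intermittent treatment. arXiv:2401.15806.

Wang, R., Chan, K. C. G., and Gao, F. (2026). Principal treatment effects with time-varying nonadherence: instrumented hidden Markov models for survival outcomes. arXiv:2612.00904.

Yang, S., Pieper, K., and Cools, F. (2020). Semiparametric estimation of structural failure time models in continuous-time processes. *Biometrika*, 107:123–136.
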